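# The Optimal Round Exponent of Consensus Optimization with One Measurement per Node

Claude

*Autonomous unpublished manuscript*

**Abstract** We study how far the $\mathcal O(1/t)$ rate of consensus primal-dual image reconstruction can be improved when each node of a network of diameter $D$ holds one linear measurement and each link carries about one image per round. For normalized data, a convex Lipschitz loss and any convex regularizer, a randomized method reaches accuracy $\varepsilon$ in $\mathcal O(D+(D/\varepsilon)^{2/3})$ rounds, up to a logarithmic factor. Our main result is that the exponent $2/3$ cannot be lowered for $4\le D\le\varepsilon^{-2}$, already for box-constrained $\ell_1$ data fitting on a tree. This lower bound holds for all randomized protocols, with arbitrary local computation and arbitrary encoding of messages.

**Keywords** Distributed optimization · Consensus · Communication complexity · Lower bound · Image reconstruction

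**Mathematics Subject Classification** 90C25 · 68Q11 · 49N45

## 1 Introduction

### 1.1 Problem Formulation

Many image reconstruction problems can be written as

$$\min_{x\in X}\ f(x):=\frac1m\sum_{i=1}^mF_i(x)+J(Kx),\qquad F_i(x)=\varphi(a_i^{\mathrm T}x,b_i),\tag{1.1}$$

where $x\in\mathbb R^n$ is the image, $(a_i,b_i)$ is one measurement, and $J(Kx)$ is a convex regularizer such as total variation. Ye [22] proposed to give each $F_i$ to its own computing unit, possibly a sensor in a network, and proved an $\mathcal O(1/t)$ gap estimate for the resulting algorithm COMMON. In a network of diameter $D$, one exchange with a fusion center takes order $D$ rounds, so this rate corresponds to order $D/\varepsilon$ rounds.

The known lower bounds of that order [2, 18] place a complicated function on a single node. A term of (1.1), however, is described by $n+1$ numbers, about the size of one message of COMMON. We ask how many rounds this saves.

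We assume that $\|a_i\|\le1$, $|b_i|\le1$, and that $X$ is a nonempty closed convex subset of the Euclidean unit ball. The function $J(K\cdot)$ is finite, convex and lower semi-continuous on $X$. The loss $\varphi(s,b)$ is convex in $s$ and $1$-Lipschitz in each argument. It is called *smooth* if $\partial_s\varphi$ is $1$-Lipschitz in $s$. Examples are the absolute loss $|s-b|$, the logistic loss, and the quadratic loss $(s-b)^2/4$, continued linearly for $|s-b|>2$. For $0<\varepsilon\le1/2$, put

$$\kappa=\varepsilon^{-1/2}\ \text{ for smooth losses},\qquad\kappa=\varepsilon^{-1}\ \text{ otherwise}.$$

The $m$ nodes form a connected graph of diameter at most $D$. Initially only node $i$ knows $(a_i,b_i)$, and everything else is public. In one *round*, each link carries $n\lceil\log_2(mn/\varepsilon)\rceil$ bits in each direction. Local computation is free. A protocol *solves* (1.1) if, for all data, a prescribed node (the root) outputs $\hat x\in X$ with $f(\hat x)\le\min f+\varepsilon$ with probability at least $2/3$.

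### 1.2 Our Contribution

First, we show that $\mathcal O(D+(D\kappa)^{2/3})$ rounds suffice, up to a logarithm (Theorem 2.1). Ignoring logarithms, the error after $t\ge D$ rounds is thus $D/t^{3/2}$ for Lipschitz losses and $D^2/t^3$ for smooth ones. This part adapts the sample reuse method of [10] to networks.

Second, and mainly, we prove that the exponent $2/3$ is optimal for the absolute and quadratic losses when $4\le D\le\kappa^2$ (Theorem 3.7). The hard instances have $J=0$, a box constraint and a tree network. No span or oracle assumption is made. The core is a statement about linear systems (Theorem 3.1): for every $\gamma>0$, a constant number of parties holding a system of dimension $\mathcal O(N)$ and condition number $\mathcal O(k)$, with $k\le N^{1-\gamma}$, need either $\Omega(k)$ rounds or more than $N^{2-\gamma}$ bits in the worst case.

### 1.3 Proposed Algorithm

The nodes first round their data toward zero to $\mathcal O(\log(n/\varepsilon))$ bits per entry, changing each $F_i$ on $X$ by at most $\varepsilon/10$. For a smooth loss, put $f_i=F_i$ and $L=1$. Otherwise put $L=5/\varepsilon$ and let $f_i$ be the Moreau envelope of $F_i$ with parameter $1/L$. Its gradient requires the same proximity operator that COMMON uses. In both cases $f_i$ is convex, $1$-Lipschitz and $L$-smooth, and $F_i-\varepsilon/10\le f_i\le F_i$.

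Let $\bar f=\frac1m\sum_if_i$, and let $H$ equal $J(K\cdot)$ on $X$ and $+\infty$ elsewhere. Set

$$s=\lceil(D\kappa)^{2/3}\rceil+1,\quad\lambda=\frac{200L}s,\quad\nu=\Big\lceil\sqrt{32\lambda/\varepsilon}\Big\rceil,\quad\theta=\frac1{\sqrt n(\nu+1)^2},\quad\tau=\lceil\log_2(2/\delta)\rceil,$$

where $\delta$ is a tolerance chosen in Sect. 2. Let $p(y)$ be the minimizer of $\Phi_y=\bar f+H+\frac\lambda2\|\cdot-y\|^2$.

Given a list $\mathcal I$ of $s\tau$ indices, the root approximates $p(y)$ as follows. It starts at the minimizer of $H+\frac\lambda2\|\cdot-y\|^2$ and runs $\tau$ epochs of Prox-SVRG [21], with epoch length $s$, step size $1/(20L)$ and indices read from $\mathcal I$. At the start of each epoch, the network supplies $\nabla\bar f$ to accuracy $\delta$. We call the result $\hat p(y)$.

**Algorithm 1** Consensus optimization with forwarded measurements.

1. Draw $\mathcal I$ uniformly at random, and forward these measurements to the root. Set $x^0=y^0=0$.
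2. For $j=1,\dots,\nu$, draw $\omega_j$ uniformly from $[0,\theta)^n$, let $x^j$ be the point of $\omega_j+\theta\mathbb Z^n$ nearest to $\hat p(y^{j-1})$, and set $y^j=x^j+\frac{j-1}{j+2}(x^j-x^{j-1})$.
3. Return $\hat p(x^\nu)$.

Every evaluation of $\hat p$ uses the same list $\mathcal I$.

### 1.4 Related Work

Arjevani and Shamir [2] and Scaman et al. [18] proved round lower bounds for general local functions under span-type restrictions on the algorithm. Jin, Karmarkar, Sidford and Wang [10] showed that samples can be reused across the subproblems of an accelerated proximal point method. Algorithm 1 uses their trade-off between full gradients and samples, implemented by the randomly shifted rounding of Saks and Zhou [17].

For linear systems, lower bounds against randomized algorithms are known when the matrix is accessed through matrix-vector products [4, 6, 20]. A party that owns a matrix can send much more general information about it. Lower bounds for arbitrary messages appear in [5, 8], but they measure total communication. They do not capture our regime, in which few bits suffice if enough rounds are allowed. We know of no earlier result that forces a number of rounds linear in the condition number while allowing almost quadratic communication.

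Our proof draws on several ideas. The instance is a linear analogue of pointer chasing [14]. Revealing extra information to restore pseudorandomness comes from lifting arguments [9, 12] and from entropy-efficient decompositions of measures [7]. Our potential is motivated by the convex envelope description of strong data processing in [1]. Multiplying tensor moments of independent unitaries is standard in work on unitary designs [3].

## 2 Convergence Analysis

We use two published estimates. The first is [21, Theorem 1 of the arXiv version]. Consider a $\lambda$-strongly convex objective that is an average of convex $L$-smooth functions plus a closed convex function with closed domain. One epoch of Prox-SVRG with length $s$ and step $\eta<1/(4L)$ multiplies the expected optimality gap by at most

$$\frac1{\lambda\eta(1-4L\eta)s}+\frac{4L\eta(s+1)}{(1-4L\eta)s},\tag{2.1}$$

provided this number is below one. For our parameters it is at most $1/2$.

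The second is [19, Proposition 2]. Let $g$ be convex and $\lambda$-smooth with minimizer $\bar x$. If $\|x^j-y^{j-1}+\nabla g(y^{j-1})/\lambda\|\le\rho$ for all $j$, with $y^j$ as in Algorithm 1, then

$$g(x^\nu)-g(\bar x)\le\frac{2\lambda}{(\nu+1)^2}\big(\|x^0-\bar x\|+\nu(\nu+1)\rho\big)^2.\tag{2.2}$$

**Theorem 2.1** *Under the assumptions of Sect. 1.1, Algorithm 1 with a suitable $\delta$ solves (1.1) in $\mathcal O\big((D+(D\kappa)^{2/3})\log(mn/\varepsilon)\big)$ rounds.*

*Proof* We may assume $D\le m$. It suffices to find an $\varepsilon/2$-minimizer of $\bar f+H$.

Fix $y$. The initial gap for $\Phi_y$ is at most $2$. An epoch whose full gradient has error $e$ is an exact epoch for the functions $f_i+\langle e,\cdot\rangle$. This perturbation changes gaps on $X$ by at most $2\delta$. By (2.1), an epoch therefore takes a gap $G$ to at most $G/2+3\delta$ in expectation. With strong convexity, this gives

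$$\mathbb E\big[\Phi_y(\hat p(y))-\min\Phi_y\big]\le7\delta,\qquad\mathbb E\|\hat p(y)-p(y)\|\le\sqrt{14\delta/\lambda}.\tag{2.3}$$

Now consider the ideal sequence that uses $p$ in place of $\hat p$, with the same shifts $\omega_j$. The function $g(y)=\min\Phi_y$ is convex and $\lambda$-smooth, and $p(y)=y-\nabla g(y)/\lambda$. It has the same minimum and minimizers as $\bar f+H$. By (2.2) with $\rho=\theta\sqrt n$, the ideal sequence satisfies $g(x^\nu)-\min g\le\varepsilon/4$.

The ideal sequence is independent of $\mathcal I$, so (2.3) applies at its points. A fresh random shift rounds two points differently with probability at most their $\ell_1$ distance divided by $\theta$. Hence, except with probability

$$\nu\theta^{-1}\sqrt{14n\delta/\lambda}+28\delta/\varepsilon,$$

the actual and ideal sequences coincide and $(\bar f+H)(\hat p(x^\nu))\le g(x^\nu)+\varepsilon/4$. This probability is below $1/3$ for some $\delta$ with $\log(1/\delta)=\mathcal O(\log(mn/\varepsilon))$.

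All communication uses a breadth-first tree. A measurement fits in $\mathcal O(1)$ messages, so pipelining [16] completes step 1 in $\mathcal O(D+s\tau)$ rounds. For a full gradient, the root broadcasts the point to accuracy $\delta/(2L)$. The nodes round their gradients to a common grid with error at most $\delta/2$ and add them up the tree. This takes $\mathcal O(D)$ rounds. The total is $\mathcal O(\tau(s+D\nu))$, and $\nu=\mathcal O(1+\kappa/\sqrt s)$. ∎

## 3 Lower Bounds

Let $\ell$ parties hold independent Haar-distributed $N\times N$ unitary matrices $U_1,\dots,U_\ell$. Define a unitary operator $W$ on $(\mathbb C^N)^\ell$ by $(Wx)_{i+1}=U_ix_i$, with indices modulo $\ell$. Let $v$ have first block $N^{-1/2}(1,\dots,1)$ and all other blocks zero. For $k\ge2$, the task is to approximate

$$x^*=(I-zW)^{-1}v=\sum_{j\ge0}z^jW^jv,\qquad z=\sqrt{1-1/k}.\tag{3.1}$$

The condition number of $I-zW$ is at most $4k$.

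In each round, the parties simultaneously write bit strings of prescribed lengths on a blackboard. A string may be any measurable function of the writer's matrix, the earlier strings and shared random bits. The output $\hat x$ is a function of the blackboard and the random bits.

**Theorem 3.1** *For every $\gamma\in(0,1)$ there are $\ell$, $N_0$ and $c>0$ with the following property. Let $N\ge N_0$, $2\le k\le N^{1-\gamma}$ and $1\le r\le ck$. If a protocol has $r$ rounds and each party writes at most $N^{2-\gamma}$ bits in total, then with probability at least $0.9$,*

$$\|x^*\|\le2\sqrt k\qquad\text{and}\qquad\|\hat x-x^*\|\ge\sqrt k/2.$$

The proof constructs a martingale that ends near $x^*$ and whose squared norm grows by only $\mathcal O(1)$ per round in expectation. To control it, we let the parties disclose some additional information. These disclosures belong to the analysis, and the protocol does not see them.

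Put $\zeta=N^{-\gamma/5}$ and $\alpha=\lceil30/\gamma\rceil$, so that $\zeta^\alpha\le N^{-6}$. Set

$$q_0=2\alpha^2(\alpha+1),\qquad q=4q_0+6\alpha+3,\qquad\ell=q+1.$$

Throughout, $N$ is large, and $\lesssim$ hides constants depending only on $\gamma$ and on fixed moment orders. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\langle h,g\rangle=h^*g$.

**States** The *state* of a party consists of a subspace $V\subset\mathbb C^N$ on which its matrix $U$ has been revealed, the restriction $U|_V$, and the conditional law $\mu$ of $U$. We only use states with $\dim V\le N/2$. Let $U^\circ$ equal $U$ on $V^\perp$ and zero on $V$. Let $\pi$ be the uniform law on unitaries with the given restriction. Under $\pi$, the block $U^\circ:V^\perp\to(UV)^\perp$ is Haar distributed.

The logarithmic Sobolev inequality for the unitary group [13] and the Otto–Villani theorem [15] give an absolute constant $C_0$ such that

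$$\|\mathbb E_\mu U^\circ\|_F^2\le\mathcal W_2(\mu,\pi)^2\le C_0\,\mathrm{KL}(\mu\|\pi)/N.\tag{3.2}$$

Here $\mathcal W_2$ is the Wasserstein distance for the Frobenius norm.

Put $\sigma^2=512C_0$ and $c_0=1/(128C_0)$. Let $\Gamma:V^\perp\to(UV)^\perp$ be an independent matrix with independent circular complex Gaussian entries of variance $\sigma^2/N$. Write $\mu^\sigma$ for the law of $U^\circ+\Gamma$ under $\mu$. The *potential* of the state is

$$\Pi=\tfrac14\mathrm{KL}(\mu\|\pi)-\mathrm{KL}(\mu^\sigma\|\pi^\sigma)-c_0N\|\mathbb EU^\circ\|_F^2+c_0N\dim V.$$

Joint convexity of relative entropy gives $\mathrm{KL}(\mu^\sigma\|\pi^\sigma)\le N\sigma^{-2}\mathcal W_2(\mu,\pi)^2$. By (3.2),

$$\Pi\ge\tfrac18\mathrm{KL}(\mu\|\pi)+c_0N\dim V\ge0.\tag{3.3}$$

A *test polynomial* is a function $\psi(B)=\langle h,BA_1B\cdots A_{j-1}Bg\rangle$ with $1\le j\le q$, where $g$, $h$ and all $A_i$ have norm at most one. It is holomorphic, so the mean of $\psi(U^\circ+\Gamma)$ over $\Gamma$ is $\psi(U^\circ)$. Its derivative at $B$ has norm at most $j\|B\|^{j-1}$, and the moments of $\|\Gamma\|$ are bounded. The Gaussian Poincaré inequality thus gives $C_1=C_1(q)$ such that

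$$\mathbb E|\psi(U^\circ+\Gamma)-\psi(U^\circ)|^2\le C_1/(4N).\tag{3.4}$$

Write $\tilde U=U-\mathbb EU$. A state is *regular* if:

- (R1) $\|\mathbb EU^\circ\|\le1/2$;
- (R2) $\mathbb P(\mathrm{Re}\langle h,\tilde Ug\rangle>a)\le\exp(1-c_0Na^2)$ for all unit vectors $g,h$ and all $a>0$;
- (R3) $\operatorname{Var}(\mathrm{Re}\,\psi(U^\circ))\le C_1/N$ for every test polynomial $\psi$.

A state changes by two operations. To *announce* a finite-valued random variable $\chi$, generated from $U$ and private randomness, is to condition on it. To *reveal* a unit vector $w\in V^\perp$ is to condition on $Uw$ and add $w$ to $V$.

**Lemma 3.2** *Consider a state with $\mathrm{KL}(\mu\|\pi)<\infty$ and $\dim V<N/4$.*

1. *Announcing $\beta$ bits raises $\mathbb E\Pi$ by at most $\beta$. Revealing a vector raises it by at most $4c_0N$.*
2. *There is an almost surely finite sequence of these operations that does not raise $\mathbb E\Pi$ and ends in a state that is regular or has $\dim V=\lceil N/4\rceil$.*

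*Proof* Primes denote the new state. With $\mathsf I$ denoting mutual information, an announcement satisfies

$$\mathbb E\Pi'-\Pi=\tfrac14\mathsf I(\chi;U)-\mathsf I(\chi;U^\circ+\Gamma)-c_0N\,\mathbb E\big\|\mathbb E[\tilde U\mid\chi]\big\|_F^2.\tag{3.5}$$

This proves the first bound.

For a reveal, put $u=Uw$, and let $\mu_u,\pi_u$ be the conditional laws. Let $\mathcal K$ be the relative entropy of $u$ with respect to the uniform law on the unit sphere of $(UV)^\perp$. By the chain rule, $\mathrm{KL}(\mu\|\pi)$ drops by $\mathcal K$ in expectation. By Jensen's inequality, $\|\mathbb EU^\circ\|_F^2$ drops by at most one in expectation. We claim that

$$\mathrm{KL}(\mu^\sigma\|\pi^\sigma)\le\mathbb E\,\mathrm{KL}(\mu_u^\sigma\|\pi_u^\sigma)+8N/\sigma^2,\tag{3.6}$$

where the right side refers to the new, smaller block.

Let $\bar u$ be an independent uniform point of that sphere. By joint convexity, it suffices to compare the laws of $B=U^\circ+\Gamma$ under $\mu_u$ and $\pi_{\bar u}$, for fixed $u,\bar u$. Let $\Lambda$ project onto $\operatorname{span}(u,\bar u)$, and put $B_0=(I-\Lambda)B(I-ww^*)$. A unitary acting only on this span takes $\pi_u$ to $\pi_{\bar u}$. Hence $B_0$ has the same law under these two measures. Since $B_0$ is a function of the new noisy block, it contributes at most $\mathrm{KL}(\mu_u^\sigma\|\pi_u^\sigma)$.

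Given $B_0$, both conditional laws of $B-B_0$ are mixtures of translates of the same Gaussian. Their centers $\Lambda U^\circ$ have Frobenius norm at most $\sqrt2$, so their relative entropy is at most $8N/\sigma^2$. This proves (3.6). Altogether,

$$\mathbb E\Pi'-\Pi\le-\mathcal K/4+(8/\sigma^2+2c_0)N=-\mathcal K/4+4c_0N.\tag{3.7}$$

For part 2, we show that each failure of regularity allows a decrease of the potential.

If (R1) fails, reveal a vector $w$ with $\|\mathbb EUw\|>1/2$. Applying (3.2) to the law with the same marginal of $u$ and with conditionals $\pi_u$ gives $\mathcal K\ge N/(4C_0)$. By (3.7), $\mathbb E\Pi$ drops by at least $4c_0N$.

If (R2) fails, announce the indicator of the offending event. Let $p$ be its probability. The entropy of the indicator is at most $p\ln(\mathrm e/p)\le c_0Na^2p$, while the last term of (3.5) subtracts at least $c_0Na^2p$. Necessarily $c_0Na^2>1$ and $a\le2$. The drop is therefore at least $\frac34\exp(-4c_0N)$.

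If (R3) fails, let $\phi=\frac12\mathrm{Re}(\psi(U^\circ)-\mathbb E\psi(U^\circ))$, so that $|\phi|\le1$. Announce a sign $\chi$ with $\mathbb E[\chi\mid U]=\phi$. By (3.4), $\mathbb E\big(\mathbb E[\phi\mid U^\circ+\Gamma]^2\big)\ge\frac34\mathbb E\phi^2$. A sign with mean $a$ has relative entropy between $a^2/2$ and $a^2$ with respect to a fair sign. Hence (3.5) is at most $(\frac14-\frac38)\mathbb E\phi^2\le-C_1/(32N)$.

Repeat these steps until the state is regular or $\dim V=\lceil N/4\rceil$. Violations are open conditions, so witnesses can be chosen measurably from fixed countable dense sets. Each step lowers the nonnegative potential, in expectation, by an amount bounded below for fixed $N$. The expected number of steps is thus finite, and Fatou's lemma gives the claim. ∎

Call a state *good* if it is regular and $\Pi\le c_0\zeta^4N^2$. By (3.3), a final state in Lemma 3.2 that satisfies this bound is good. The initial Haar state has $\Pi=0$, which cannot decrease, so it is good too. In a good state,

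$$\dim V+\mathcal W_2(\mu,\pi)^2+\|\mathbb EU\|_F^2\lesssim\zeta^4N.\tag{3.8}$$

**Products of Centered Matrices** A deterministic matrix $A$ is *thin* if $\|A\|\lesssim1$ and $\|A\|_F^2\lesssim\zeta^4N$. Multiplication by a matrix of bounded norm preserves thinness.

**Lemma 3.3** *In a good state, the following hold for each fixed integer $p\ge1$.*

1. *$\mathbb E\|A\tilde UB\|^p\lesssim\zeta^p$ if $A,B$ are both thin, or are both orthogonal projectors of rank $\lesssim\zeta^2N$.*
2. *$\|\mathbb E\tilde U^{\otimes p}\|\lesssim\zeta$.*

*Proof* For projectors, apply (R2) on $1/4$-nets of the unit spheres of their ranges. This gives $\mathbb P(\|A\tilde UB\|>2a)\le\exp(\mathcal O(\zeta^2N)-c_0Na^2)$, and the moment bound follows. A thin matrix has $\mathcal O(\zeta^2N)$ singular values above $\zeta$, which reduces the thin case to this one.

For part 2, fix unit tensors $\xi,\xi'\in(\mathbb C^N)^{\otimes p}$. Take the partial trace of $\xi\xi^*$ onto the $j$th factor, and let $\Lambda_j$ be its spectral projector for eigenvalues above $1/(\zeta^2N)$. Its rank is at most $\zeta^2N$. For any matrix $A$ acting on that factor,

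$$\|A(I-\Lambda_j)\xi\|\le\|A\|_F/(\zeta\sqrt N).\tag{3.9}$$

Define $\Lambda_j'$ from $\xi'$ in the same way. Inserting these projectors and their complements splits $\langle\xi',\tilde U^{\otimes p}\xi\rangle$ into $4^p$ terms. A term that contains $\Lambda_j'\tilde U\Lambda_j$ for some $j$ has expectation $\mathcal O(\zeta)$ by part 1.

In any other term, every factor has a complementary projector on at least one side. By (3.8), we can couple $U$ with $U_\pi\sim\pi$ so that $\mathbb E\|\tilde U-U_\pi^\circ\|_F\lesssim\zeta^2\sqrt N$. Replace $\tilde U$ by $U_\pi^\circ$ one factor at a time. By (3.9), the expectation changes by $\mathcal O(\zeta)$. Finally, $\mathbb E(U_\pi^\circ)^{\otimes p}=0$ by phase invariance. ∎

Suppose from now on that the parties' matrices are independent and all their states are good. Put

$$M=\mathbb EW,\qquad Y=z(W-M).$$

For $1\le j\le q$, each nonzero block of $Y^j$ is $z^j$ times a product of centered matrices along an arc of $j$ distinct parties. Thus $\mathbb EY^j=0$. Conditioning on all but one party of each arc and applying Lemma 3.3 gives

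$$\mathbb E\|AY^jB\|^p\lesssim\zeta^p\qquad\text{for thin }A,B.\tag{3.10}$$

**Lemma 3.4** *Let $G=Y^{j_1}A_1Y^{j_2}\cdots A_{p-1}Y^{j_p}$, where the $A_i$ are thin, all $j_i\ge1$, and $q_0\le\sum_ij_i\le q$. Then $\|\mathbb EG\|\lesssim N^{-6}$.*

*Proof* If $p>2\alpha$, then $G$ contains $\alpha$ disjoint factors of the form in (3.10). Hölder's inequality gives $\mathbb E\|G\|\lesssim\zeta^\alpha$.

Let $p\le2\alpha$. Choose an arc for each power $Y^{j_i}$, and let $B_1,\dots,B_p$ be the corresponding products. Since $q<\ell$, some party lies on no arc. Cut the cycle there. Then $B_1\otimes\cdots\otimes B_p$ is an ordered product with one factor for each party. The factor of party $i$ acts as $\tilde U_i$ in the positions whose arc contains $i$, and as the identity elsewhere.

At least $q_0/(2\alpha)=\alpha(\alpha+1)$ parties lie on some arc. Independence and Lemma 3.3 give

$$\|\mathbb E(B_1\otimes\cdots\otimes B_p)\|\lesssim\zeta^{\alpha(\alpha+1)}\le N^{-6\alpha-6}.$$

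Each entry of $\mathbb EG$ is a sum of $\mathcal O(N^{2p-2})$ entries of such tensors, with bounded coefficients. Hence $\|\mathbb EG\|\lesssim N^{4\alpha}N^{-6\alpha-6}$. ∎

**A Truncated Resolvent** Let $P$ be the orthogonal projector onto $\bigoplus_iV_i^\perp$, and let $Q=WPW^*$. Both are determined by the states, and $Y=QYP$. Define

$$R=(I-zM)^{-1},\qquad\Theta=PRQ,\qquad S=\sum_{j=0}^q(RY)^jR,\qquad Z=\mathbb ES.$$

Note that $\|R\|\le(1-z)^{-1}\le2k$.

**Lemma 3.5** *We have $\|\Theta\|\le2$ and $\|S\|\lesssim k^2$, and $\Theta-PQ$ is thin. Moreover, for all vectors $g,h$,*

$$\max\{\|PRh\|^2,\|QR^*h\|^2\}\le\tfrac83\mathrm{Re}\langle h,Rh\rangle\le6\,\mathrm{Re}\langle h,Zh\rangle,\tag{3.11}$$

$$\operatorname{Var}\langle h,Sg\rangle\lesssim N^{-1}\|QR^*h\|^2\|PRg\|^2.\tag{3.12}$$

*Proof* The operator $M(I-P)$ is a partial isometry with range $\ker Q$. Also $MP=QM$ has norm at most $1/2$ by (R1). Thus $M^*M\preceq I-\frac34P$ and $MM^*\preceq I-\frac34Q$. The identities

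$$R^*(I-z^2M^*M)R=R+R^*-I=R(I-z^2MM^*)R^*\tag{3.13}$$

give the first inequality in (3.11).

For a unit vector $h=Qh$ we have $\langle h,Rh\rangle=1+z\langle h,MPRh\rangle$. So (3.13) gives $\frac34\|PRh\|^2\le1+\|PRh\|$, which implies $\|\Theta\|\le2$. Next,

$$\Theta-PQ=z\Theta MPQ+zPRM(I-P)Q.$$

The first term is thin by (3.8). The second has rank $\lesssim\zeta^4N$, and this same identity shows that its norm is bounded. Hence it is thin as well.

Write $S=R+RTR$, where $T=\sum_{j=1}^qY(\Theta Y)^{j-1}=QTP$. Since $\|T\|\lesssim1$, we get $\|S\|\lesssim k^2$.

Expand each $\Theta$ in $T$ as $PQ$ plus a thin matrix, and use $YPQY=Y^2$. Every resulting term is either a power $Y^j$, which has mean zero, or begins with $Y^jA$ for a thin $A$. For a unit vector $h$ the matrix $hh^*$ is thin, so (3.10) gives $\mathbb E\|h^*Y^jA\|\lesssim\zeta$. Therefore $\|\mathbb ET\|\lesssim\zeta$, and

$$|\langle h,(Z-R)h\rangle|\lesssim\zeta\|QR^*h\|\|PRh\|\lesssim\zeta\,\mathrm{Re}\langle h,Rh\rangle.$$

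This completes (3.11).

Finally, fix unit vectors $g,h$ and all matrices except $U_i$. Then $\langle h,Tg\rangle$ is a constant plus a bounded linear combination of test polynomials in $U_i^\circ$. Condition (R3), applied to real and imaginary parts, and the Efron–Stein inequality give $\operatorname{Var}\langle h,Tg\rangle\lesssim1/N$. This proves (3.12). ∎

The next lemma shows that $Z$ behaves like a martingale over one round, although the center $M$ of the expansion changes.

**Lemma 3.6** *Starting from good states, let each party make announcements and reveals that depend only on its own matrix and private randomness. Denote the new quantities and the new conditional expectation by primes. The probability that all new states are good and $\|Z'-\mathbb E'S\|>N^{-3}$ is at most $N^{-2}$.*

*Proof* Put $\Delta=z(M'-M)=\mathbb E'Y$. Then $Y=Y'+\Delta$, $\Delta=Q\Delta P$ and $Y'=QY'P$. Write $\Delta=\sum_i\Delta_i$, where $\Delta_i$ maps block $i$ to block $i+1$. Let $\hat\Delta_i$ equal $\Delta_i$ if the new state of party $i$ is good, and zero otherwise, and put $\hat\Delta=\sum_i\hat\Delta_i$. The $\hat\Delta_i$ are independent and always thin.

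With the thin matrix $A=\Theta-PQ$,

$$\hat\Delta\Theta\hat\Delta\Theta\hat\Delta=\sum_i(\hat\Delta_{i+1}+\hat\Delta A)\,\hat\Delta_i\,(\hat\Delta_{i-1}+A\hat\Delta).$$

After expansion, each $\hat\Delta_i$ stands between two thin matrices that are independent of party $i$. Lemma 3.3 and Jensen's inequality give $\mathbb E\|(\hat\Delta\Theta)^3\|^p\lesssim\zeta^p$ for each fixed $p$. By Markov's inequality with $p$ large, $\|(\hat\Delta\Theta)^3\|\le\zeta^{1/2}$ except with probability $N^{-2}$. Assume that this bound holds and that all new states are good, so that $\hat\Delta=\Delta$.

The series $R'=\sum_{j\ge0}(R\Delta)^jR$ then converges. Consider the words

$$RL_1R\cdots RL_jR=RL_1\Theta\cdots\Theta L_jR,\qquad L_i\in\{Y',\Delta\}.$$

Let $a$ and $d$ count the letters $Y'$ and $\Delta$. The matrix $S'$ is the sum of the words with $a\le q$, and $S$ is the sum of those with $a+d\le q$. So $S'-S$ consists of the words with $a\le q<a+d$.

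The letters $\Delta$ form at most $a+1$ runs. Hence a word has norm $\lesssim k^2\zeta^{d/6-(a+1)/2}$, uniformly in $d$. There are at most $(d+1)^a$ words with given $a$ and $d$. The words with $d\ge3(a+1)+6\alpha$ therefore contribute $\mathcal O(k^2\zeta^\alpha)$ in total.

A bounded number of words remain, and the choice of $q$ forces $a\ge q_0$ in each. Between consecutive letters $Y'$ stands a matrix $\Theta(\Delta\Theta)^i$. It is thin for $i\ge1$ and equals $PQ+A$ for $i=0$. Expanding and applying Lemma 3.4 to the new states shows that each remaining word has conditional mean of norm $\lesssim k^2N^{-6}$. Thus $\|\mathbb E'(S'-S)\|\lesssim N^{-4}$. ∎

*Proof of Theorem 3.1* Fix the protocol's random bits. We define a process with $t_1=r+j_1$ stages, where $j_1=\lceil10k\ln N\rceil$. Note that $t_1=o(N)$.

In each of the first $r$ stages, the parties announce their messages. In stage $r+j+1$, for $0\le j<j_1$, the vector $W^jv$ is known and lies in one block. The owner of that block reveals the direction of $PW^jv$, if this vector is nonzero. At the end of every stage, each party applies part 2 of Lemma 3.2.

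Within a stage, a party uses only its own matrix, its private randomness and the earlier stages. The matrices therefore stay independent conditionally on the history. Write $\mathbb E_t$, $S_t$ and $Z_t$ for the quantities after stage $t$. We have $Z_0=I$. Define a martingale by

$$\tilde Z_0=I,\qquad\tilde Z_{t+1}-\tilde Z_t=\Xi_t:=\mathbb E_{t+1}S_t-\mathbb E_tS_t.$$

We stop the martingale and the disclosures at the first $t$ for which one of the following occurs:

- (a) some state is not good;
- (b) $\|Z_t-\mathbb E_tS_{t-1}\|>N^{-3}$;
- (c) $\langle v,\tilde Z_tv\rangle$ or $\operatorname{tr}\tilde Z_t/(\ell N)$ differs from $1$ by more than $1/10$.

Before stopping, $\|Z_t-\tilde Z_t\|\le N^{-2}$. So (3.11) gives $\|PRv\|^2\lesssim1$ and $\|PR\|_F^2+\|QR^*\|_F^2\lesssim N$. It also gives $\|QR^*\|^2\lesssim k$. Apply (3.12), summing over an orthonormal basis where needed and using Minkowski's inequality for the trace. For every unit vector $h$ known at stage $t$, we obtain

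$$\mathbb E_t|\langle v,\Xi_tv\rangle|^2+\mathbb E_t\Big|\frac{\operatorname{tr}\Xi_t}{\ell N}\Big|^2\lesssim\frac1N,\qquad\mathbb E_t\|\Xi_tv\|^2\lesssim1,\qquad\mathbb E_t|\langle h,\Xi_tv\rangle|^2\lesssim\frac kN.\tag{3.14}$$

We check that stopping has probability $o(1)$. By Lemma 3.2, each party's potential at the end of the stopped process has expectation at most $N^{2-\gamma}+4c_0Nj_1=o(\zeta^4N^2)$. Markov's inequality then handles (a). Lemma 3.6 and a union bound handle (b). The first estimate in (3.14) and Doob's inequality handle (c).

Suppose that no stopping occurs. In the final states, $PW^jv=0$ for $j<j_1$. For these $j$ we have $MW^jv=W^{j+1}v$ and $YW^jv=0$, and hence $S(W^jv-zW^{j+1}v)=W^jv$. Telescoping gives

$$Sv=\sum_{j<j_1}z^jW^jv+z^{j_1}SW^{j_1}v.$$

The sum on the right is known at stage $t_1$. Since $z^{j_1}\le N^{-5}$, it follows that

$$\|\tilde Z_{t_1}v-x^*\|\lesssim N^{-2}.\tag{3.15}$$

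Identity (3.13) with $W$ in place of $M$ gives $\|x^*\|^2=k(2\mathrm{Re}\langle v,x^*\rangle-1)$. As (c) did not occur, $\frac34k\le\|x^*\|^2\le4k$.

Let $h$ be a unit vector whose span contains $\hat x$, chosen as a function of the blackboard. It is known at stage $r$. We use the second estimate of (3.14) before that stage and the third afterwards. Orthogonality of martingale increments gives

$$\mathbb E|\langle h,\tilde Z_{t_1}v\rangle|^2\le\mathbb E\|\tilde Z_rv\|^2+\sum_{t=r}^{t_1-1}\mathbb E|\langle h,\Xi_tv\rangle|^2\lesssim r+\frac{kj_1}N.$$

For small $c$ and large $N$, the left side is at most $k/100$. By Markov's inequality and (3.15), with probability at least $0.9$ there is no stopping and $|\langle h,x^*\rangle|^2\le k/2$. On this event,

$$\|\hat x-x^*\|^2\ge\|x^*\|^2-|\langle h,x^*\rangle|^2\ge k/4.\qquad∎$$

We now distribute the system (3.1) over a network, one row per node.

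**Theorem 3.7** *Let $\varphi$ be the absolute loss or the quadratic loss, and let $\gamma\in(0,1)$. There is $\varepsilon_0>0$, depending only on $\gamma$, with the following property. For every $\varepsilon\le\varepsilon_0$ and every integer $4\le D\le\kappa^2$, there are a dimension $n$ and a rooted tree of diameter at most $D$ on which every protocol that solves (1.1), with $J=0$ and $X=[-n^{-1/2},n^{-1/2}]^n$, needs more than $(D\kappa)^{2(1-\gamma)/3}$ rounds.*

*Proof* Put $t_*=(D\kappa)^{2/3}$ and $t_0=t_*^{1-\gamma}$. Then $t_*\ge D$, and $t_*$ is large when $\varepsilon_0$ is small. Take $\ell$ and $c$ from Theorem 3.1 with $\gamma/4$ in place of $\gamma$, and set

$$N=\lceil t_*^{1-\gamma/2}\rceil,\quad n=2\ell N,\quad k=\lceil(1+t_0/D)\ln t_*\rceil,\quad d=\lfloor D/2\rfloor-1,\quad\beta=\frac1{\sqrt k\ln N}.$$

Identify $\mathbb R^n$ with $(\mathbb C^N)^\ell$, and let $y(x)=(I-zW)x-\beta v$. The block $y_{i+1}(x)$ involves only the matrix $U_i$.

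By Kashin's theorem [11], there is an orthogonal matrix $O$ such that $\|w\|_1+\|Ow\|_1\ge c'\sqrt N\|w\|$ for all $w\in\mathbb R^{2N}$, with an absolute constant $c'>0$. Each of the $4N$ real coordinates of $\frac12(y_{i+1},Oy_{i+1})$ has the form $a^{\mathrm T}x-b$ with $\|a\|\le1$ and $|b|\le1$. These are the measurements of party $i$.

Join the root to $\ell$ hubs by disjoint paths of length $d$. Give each measurement of party $i$ to $\lceil D/N\rceil$ separate leaves attached to hub $i$. All other nodes have $a=0$ and $b=0$. This tree has diameter at most $D$, and $m\lesssim N\lceil D/N\rceil$. Thus, on $X$,

$$f(x)\gtrsim\frac{\|y(x)\|}{\sqrt N}\ \text{ for the absolute loss},\qquad f(x)\gtrsim\frac{\|y(x)\|^2}N\ \text{ for the quadratic loss}.\tag{3.16}$$

Suppose a protocol uses at most $t_0$ rounds. Party $i$ simulates hub $i$ and its leaves, and writes on the blackboard what the hub sends toward the root. The other nodes have no private data, so their behavior is determined by the blackboard and the random bits. Distinct hubs are at distance $2d$. During a window of $d$ rounds, what a hub receives therefore depends only on earlier windows and on its own messages. One blackboard round thus simulates $d$ network rounds.

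The resulting protocol has $r=\lceil t_0/d\rceil\le ck$ rounds. Since $t_0\le N^{1-\gamma/2}$, we have $k\le N^{1-\gamma/4}$, and each party writes $\mathcal O(t_0N\log t_*)\le N^{2-\gamma/4}$ bits. Apply Theorem 3.1 to $\hat x/\beta$. With probability at least $0.9$,

$$\|\beta x^*\|\le\frac2{\ln N},\qquad\|\hat x-\beta x^*\|\ge\frac1{2\ln N}.\tag{3.17}$$

The law of $x^*$ is invariant under block-diagonal unitaries that fix $v$. So the blocks of its component orthogonal to $v$ have uniformly distributed directions. Concentration on the sphere gives $\|x^*\|_\infty\lesssim\|x^*\|\sqrt{(\ln N)/N}$ with probability $1-o(1)$. Together with (3.17), this puts $\beta x^*$ in $X$, so $\min f=0$. On the other hand, $k\lesssim(t_*/D)\ln t_*$, and hence

$$\frac{\|y(\hat x)\|}{\sqrt N}\ge\frac{\|\hat x-\beta x^*\|}{2k\sqrt N}\gtrsim\frac{t_*^{\gamma/4}}{\kappa\ln^2t_*}.$$

For large $t_*$, (3.16) gives $f(\hat x)>\min f+\varepsilon$ with probability at least $0.8$ over the data and the random bits. The protocol therefore does not solve (1.1). ∎

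## 4 Concluding Remarks

With one measurement per node and one image per message, the $\mathcal O(1/t)$ rate of [22] can be improved to $t^{-3/2}$ for Lipschitz losses and to $t^{-3}$ for smooth losses, up to logarithms. In the range $4\le D\le\kappa^2$, the worst-case number of rounds is $(D\kappa)^{2/3+o(1)}$, apart from the factor $\log(mn)$ in the upper bound. No encoding of the messages can improve this exponent.

Two questions remain. Our lower bound loses an arbitrarily small power, because the number of parties grows as $\gamma\to0$, and we do not know whether the loss can be made logarithmic. Also, the hard instances have $J=0$. They establish optimality over the class (1.1), and leave open whether a particular regularizer, such as total variation with a fixed positive weight, permits fewer rounds.
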